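\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}

\title{On the Proof of the Generalization Bound in\\ Reparameterizable Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy can perform differently at test time because it was trained on few episodes, or because the environment has changed. For \textbf{reparameterizable RL}, Wang, Zheng, Xiong and Socher bounded both effects in terms of Rademacher complexity and Lipschitz constants. We give a short, self-contained proof of their bound, with one recursion over episodes and one over time steps. It needs neither a ghost sample nor McDiarmid's inequality. One correction to the statement is unavoidable. The Rademacher term was printed with coefficient $1$, and we show that the bound is false with any coefficient below $2$. We prove it with coefficient $2$, under the original assumptions and with the other terms unchanged.
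\end{abstract}

\section{Introduction}

Agents trained by reinforcement learning (RL) can overfit the episodes they have seen \citep{Zhang18}, and can fail when the environment is altered \citep{Cobbe18}. \citet{Wang19} call these two effects the intrinsic and the external error. Their main theorem bounds both for problems in which all the noise of an episode can be drawn in advance, independently of the policy.

Written out in full, their proof has four substantial parts. Two are inside the Rademacher bound that they quote for the intrinsic error. McDiarmid's inequality shows that the largest deviation over the policy class is close to its mean, and symmetrization with an independent ``ghost'' sample bounds that mean. The other two parts are perturbation arguments, one for the initialization and one for the transition, joined through an intermediate environment.

Our starting point is that $X-\E X$ is the midpoint of $2X$ and $-2\E X$. By convexity, a centered return can therefore be traded for a randomly signed return, one episode at a time. The trade takes one line, and it can be made inside the exponential moment computation that the tail bound needs anyway. Symmetrization then disappears as a separate argument. The two perturbation arguments also merge, since the initialization shift is the starting value of the recursion for the transition shift.

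\paragraph{Related Work}
The closest work is \citet{Wang19}. \citet{Lyu24} extend its analysis to visual RL, and \citet{Qian26} use a similar split of the error to study the rationality of agents.

The simplest earlier proof we know of the intrinsic bound is the textbook one, which combines the inequality of \citet{McDiarmid89} with a ghost sample \citep{Bartlett02,SSBD14}. It remains the route taken by \citet[Theorem 9.5]{Bandeira26} and by the formalization of \citet{Sonoda26}. Our proof rearranges known ideas. The comparison of a centered variable with twice a randomly signed one is the classical symmetrization inequality \citep[Lemma 6.3]{Ledoux91}. Our potential function is an i.i.d.\ analogue of the conditional sequential Rademacher complexity, which \citet{Rakhlin12} use to design online algorithms. Bounding the exponential by a chord and iterating is the method of \citet{Hoeffding63} and \citet{Azuma67}.

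The recursion for the external error is the discrete Gr\"onwall argument, and we claim no novelty for it. \citet{Asadi18} use it for Lipschitz models in RL, and observe that the Lipschitz constant of either of the two transitions can be used.

\medskip\noindent\textbf{Our Contributions}:
\begin{itemize}
\item A proof of the main bound of \citet{Wang19} from convexity and Markov's inequality, in which a single recursion does the work of both symmetrization and concentration.
\item An example showing that the coefficient $2$ in our statement is optimal, so that the printed coefficient $1$ cannot be proved.
\end{itemize}

\section{Notation and Formulation}

States and actions are Euclidean vectors, $\|\cdot\|$ is the Euclidean norm, and all maps are measurable. The policy class is $\Pi=\{\pi(\cdot\,;\theta):\theta\in\Theta\}$ for an arbitrary nonempty set $\Theta\subseteq\RR^m$.

In \textbf{reparameterizable RL}, an episode is driven by a noise vector $\xi=(\xi_0,\dots,\xi_T)$ whose law does not depend on the policy. An initialization $\cI$, a transition $\cT$, a reward $r$ and a discount $\gamma\in(0,1]$ determine the states and the return:
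\[
s_0=\cI(\xi_0),\qquad s_{t+1}=\cT(s_t,\pi(s_t),\xi_t),\qquad R(\xi;\pi)=\sum_{t=0}^T\gamma^t r(s_t).
\]
The test environment uses $\cI'$ and $\cT'$ instead. We write $s'_t$ for its states and $R'(\xi;\pi)$ for its return. Given the noise vectors $\xi^1,\dots,\xi^n$ of the training episodes, the generalization gap and the Rademacher complexity are
\[
\Phi(\pi)=\Big|\E R'(\xi;\pi)-\frac1n\sum_{i=1}^n R(\xi^i;\pi)\Big|,
\qquad
\Rad=\E\sup_{\pi\in\Pi}\frac1n\sum_{i=1}^n\sigma_iR(\xi^i;\pi).
\]
Here the $\sigma_i$ are uniform signs, independent of each other and of the noise.

\section{Main Result}

We work under the three assumptions of \citet{Wang19}.

\begin{assumption}\label{as:T}
The training transition $\cT(s,a,z)$ is $L_{t1}$-Lipschitz in $s$ and $L_{t2}$-Lipschitz in $a$.
\end{assumption}
\begin{assumption}\label{as:P}
The policy $\pi(s;\theta)$ is $L_{\pi1}$-Lipschitz in $s$ and $L_{\pi2}$-Lipschitz in $\theta$.
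\end{assumption}
\begin{assumption}\label{as:R}
The reward satisfies $|r(s)-r(s')|\le L_r\|s-s'\|$ for all $s,s'$.
\end{assumption}

Put $\nu=L_{t1}+L_{t2}L_{\pi1}$, and read $\frac{\nu^t-1}{\nu-1}$ as $t$ when $\nu=1$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:T}--\ref{as:R} hold, let $|R|\le c/2$ with $c>0$, and let $\xi^1,\dots,\xi^n$ be independent copies of $\xi$. Suppose that $\|\cT'-\cT\|\le\zeta$ and $\|\cI'-\cI\|\le\epsilon$ pointwise. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$, all $\pi\in\Pi$ satisfy
\[
\Phi(\pi)\le 2\,\Rad+L_r\zeta\sum_{t=0}^T\gamma^t\frac{\nu^t-1}{\nu-1}+L_r\epsilon\sum_{t=0}^T\gamma^t\nu^t+c\sqrt{\frac{2\log(2/\delta)}{n}}.
\]
\end{theorem}

The noise within an episode may be dependent across time. For $\delta\le1/2$ the last term is at most $2c\sqrt{\log(1/\delta)/n}$, so it is an explicit form of the original $O\big(c\sqrt{\log(1/\delta)/n}\big)$.

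Theorem 1 and Lemma 2 of \citet{Wang19} have $\Rad$ in place of $2\,\Rad$. The textbook they cite for that lemma has the factor $2$ \citep[Theorem 26.5]{SSBD14}, and Section \ref{sec:two} shows that it cannot be dropped. For a class with $\Rad\le Kc/\sqrt n$, the printed form does follow from Theorem \ref{thm:main}, with an implied constant depending on $K$.

The next two sections state the two lemmas behind the theorem. The complete proof is in Appendices \ref{app:int}--\ref{app:main}.

\section{Bounding Intrinsic Generalization Error}

\begin{lemma}\label{lem:int}
In the setting of Theorem \ref{thm:main}, with probability at least $1-\delta$,
\[
\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^nR(\xi^i;\pi)-\E R(\xi;\pi)\Big|\le 2\,\Rad+c\sqrt{\frac{2\log(2/\delta)}{n}}.
\]
\end{lemma}

The proof follows one quantity as the episodes are revealed. Add up the centered returns of the episodes seen so far and twice the randomly signed returns of the rest. Take the supremum over policies, and average over the unseen episodes and the signs. This potential starts at $2n\,\Rad$ and ends at $n$ times the largest one-sided deviation. Given the past, its next value lies in an interval of length $c$, and its mean does not go up. Hence it is unlikely to end far above where it began.

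The textbook proof runs the same kind of iteration, on a Doob martingale, to obtain McDiarmid's inequality. That martingale starts at the unknown mean of the largest deviation. To bound this mean, one must then introduce a ghost sample, show that random swaps between the two samples preserve their joint law, and separate the samples again. Our potential starts at the desired bound, so none of these further steps arises.

\section{Bounding External Generalization Error}

Both changes of environment are covered by one deterministic estimate.

\begin{lemma}\label{lem:ext}
In the setting of Theorem \ref{thm:main}, for every $\xi$ and every $\pi\in\Pi$,
\[
|R'(\xi;\pi)-R(\xi;\pi)|\le L_r\sum_{t=0}^T\gamma^t\Big(\zeta\,\frac{\nu^t-1}{\nu-1}+\epsilon\,\nu^t\Big).
\]
\end{lemma}

This replaces Lemmas 6 and 7 of \citet{Wang19} and their intermediate environment $(\cT',\cI)$. Their argument applies the Lipschitz bounds to $\cT'$, although Assumption \ref{as:T} is stated for $\cT$. We apply them only to $\cT$, so the test transition may even be discontinuous.

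\section{Why the Factor Two?}\label{sec:two}

The next lemma justifies our correction of the statement. It plays no part in the proof of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:two}
There is a problem, not depending on $n$, that satisfies the hypotheses of Theorem \ref{thm:main} with $\zeta=\epsilon=0$ and for which
\[
\sup_{\pi\in\Pi}\Phi(\pi)\ge\frac1{\log(e+n)}\quad\text{for every sample},
\qquad
\Rad\le\frac{1+o(1)}{2\log n}\quad\text{as }n\to\infty.
\]
\end{lemma}

Consequently, for $0\le\alpha<2$, the bound $\sup_\pi\Phi(\pi)\le\alpha\,\Rad+C/\sqrt n$ fails with probability one for all large $n$. This is so even if $C$ depends on $\delta$ and on the problem. The construction adapts the standard example of overfitting, the indicators of finite sets, to Lipschitz policies. Rademacher averages for distributions on the integers are studied more generally by \citet{Cohen20}.

\section{Discussion and Future Work}

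The shorter argument need not cost anything in the constants. We use a chord of the exponential to keep the proof self-contained. One may instead quote the lemma of \citet{Hoeffding63}, which gives $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2c^2/8}$ when $Y$ lies in an interval of length $c$. The last term of Theorem \ref{thm:main} then becomes $c\sqrt{\log(2/\delta)/(2n)}$, exactly what McDiarmid's inequality yields.

The factor $2$ is optimal only in the worst case. \citet{Kashlak18} refines symmetrization by measuring the asymmetry of the underlying law, and it is natural to ask which control problems benefit from such a refinement.

\appendix

\section{Proof of Lemma \ref{lem:int}}\label{app:int}

\begin{proof}
Regard $X_i=R(\xi^i;\cdot)$ as a random function on $\Pi$, with expectations taken pointwise. It is continuous in $\theta$ by Assumptions \ref{as:T}--\ref{as:R}, and so is $\E X_i$ by bounded convergence. We may therefore replace $\Theta$ by a countable dense subset, which makes all suprema below measurable.

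For $0\le k\le n$ and a bounded deterministic function $x$ on $\Pi$, put
\[
S_k=\sum_{i=1}^k(X_i-\E X_i),\qquad
V_k(x)=\E\sup_{\pi}\Big(x(\pi)+2\sum_{i=k+1}^n\sigma_iX_i(\pi)\Big).
\]
Thus $V_0(S_0)=2n\,\Rad$ and $V_n(S_n)=\sup_\pi S_n(\pi)$. As an average of suprema, $V_k$ is convex and $1$-Lipschitz in the supremum norm. It obeys Jensen's inequality because $\sup\E\le\E\sup$.

Fix $k\ge1$ and $x$, and let $Y=V_k(x+X_k-\E X_k)$. Since $X_k-\E X_k$ is the midpoint of $2X_k$ and $-2\E X_k$,
\begin{equation}\label{eq:mid}
\E Y\le\tfrac12\,\E V_k(x+2X_k)+\tfrac12\,V_k(x-2\E X_k)\le\E V_k(x+2\sigma_kX_k)=V_{k-1}(x).
\end{equation}
Any two values of $X_k$ are within $c$ in the supremum norm, so $|Y-\E Y|\le c$. For $\lambda>0$ and $|y|\le c$, convexity gives $e^{\lambda y}\le\cosh(\lambda c)+\frac yc\sinh(\lambda c)$. Take $y=Y-\E Y$ and average. By \eqref{eq:mid} and $\cosh v\le e^{v^2/2}$,
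\[
\E e^{\lambda Y}\le\cosh(\lambda c)\,e^{\lambda\E Y}\le e^{\lambda^2c^2/2}\,e^{\lambda V_{k-1}(x)}.
\]
Because $S_{k-1}$ is independent of $X_k$, we may substitute $x=S_{k-1}$ and average again:
\[
\E e^{\lambda V_k(S_k)}\le e^{\lambda^2c^2/2}\,\E e^{\lambda V_{k-1}(S_{k-1})}.
\]
Chaining these $n$ inequalities and applying Markov's inequality gives
\[
\PP\Big(\sup_\pi S_n(\pi)>2n\,\Rad+u\Big)\le e^{n\lambda^2c^2/2-\lambda u}.
\]
The right side equals $\delta/2$ for $u=c\sqrt{2n\log(2/\delta)}$ and $\lambda=u/(nc^2)$. The same bound holds for $-S_n$, since replacing every $X_i$ by $-X_i$ does not change $\Rad$. Take the union of the two events and divide by $n$.
\end{proof}

\section{Proof of Lemma \ref{lem:ext}}\label{app:ext}

\begin{proof}
By Assumptions \ref{as:T} and \ref{as:P}, the map $f_t(s)=\cT(s,\pi(s),\xi_t)$ is $\nu$-Lipschitz. The distances $d_t=\|s'_t-s_t\|$ therefore satisfy $d_0\le\epsilon$ and
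\[
d_{t+1}\le\|s'_{t+1}-f_t(s'_t)\|+\|f_t(s'_t)-f_t(s_t)\|\le\zeta+\nu d_t.
\]
Hence $d_t\le\zeta\frac{\nu^t-1}{\nu-1}+\epsilon\nu^t$. Assumption \ref{as:R} gives $|R'-R|\le L_r\sum_{t=0}^T\gamma^td_t$, and the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
For every $\pi\in\Pi$,
\[
\Phi(\pi)\le\Big|\frac1n\sum_{i=1}^nR(\xi^i;\pi)-\E R(\xi;\pi)\Big|+\E\big|R'(\xi;\pi)-R(\xi;\pi)\big|.
\]
Lemma \ref{lem:int} bounds the first term and Lemma \ref{lem:ext} the second.
\end{proof}

\section{Proof of Lemma \ref{lem:two}}

\begin{proof}
\emph{The problem.} The function $q(y)=1/\log(e+y)$ is convex on $[0,\infty)$ and decreases from $1$ to $0$. So $p_j=q(j-1)-q(j)$, $j\ge1$, is a decreasing sequence of probabilities with sum $1$. Let $\PP(\xi_0=j)=p_j$ and $\xi_1=0$. Take scalar states and actions, $T=\gamma=1$, and use in both environments
\[
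\cI(z)=z,\qquad \cT(s,a,z)=-a,\qquad r(s)=\min\{1,\max\{0,-s\}\}.
\]
List the finite sets of positive integers as $A_1,A_2,\dots$, and let $B=\{(j,l):j\in A_l\}\subset\RR^2$. For $\theta\in\Theta=\RR$ define
\[
\pi(s;\theta)=\max\{0,\,1-\operatorname{dist}((s,\theta),B)\}.
\]
All the Lipschitz assumptions hold with constant $1$, and we may take $c=4$. Since $r(s_0)=0$, the return is $R(\xi;\pi)=\pi(\xi_0;\theta)\in[0,1]$. For positive integers $j$ and $l$ we have $\pi(j;l)=\mathbf 1\{j\in A_l\}$.

\emph{The gap.} Given a sample, choose $\theta=l$ with $A_l=\{\xi_0^1,\dots,\xi_0^n\}$. The empirical return is $1$, and the expected return is at most $p_1+\dots+p_n=1-q(n)$. Hence $\sup_\pi\Phi(\pi)\ge q(n)$.

\emph{The complexity.} For every integer $k\ge1$ and every $\theta$,
\[
\sum_{i=1}^n\sigma_i\pi(\xi_0^i;\theta)\le\sum_{j=1}^k\Big|\sum_{i=1}^n\sigma_i\mathbf 1\{\xi_0^i=j\}\Big|+\sum_{i=1}^n\mathbf 1\{\sigma_i=1,\ \xi_0^i>k\}.
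\]
The $j$th inner sum has second moment $np_j$, and $\PP(\xi_0>k)=q(k)$. Two applications of Cauchy--Schwarz give
\[
\Rad\le\sum_{j=1}^k\sqrt{\frac{p_j}{n}}+\frac{q(k)}2\le\sqrt{\frac kn}+\frac{q(k)}2.
\]
With $k=\lceil n/\log^4n\rceil$, the first term is $O(1/\log^2n)$ and the second is $(1+o(1))/(2\log n)$.
\end{proof}

\end{document}
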